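\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\ri}{ri}

\title{The ex-ante core of Bel coalitional games with arbitrary priors:\\ structure, classification and bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the geometrical structure of the ex-ante core of Bel coalitional games, with finitely many states, when the agents have possibly different belief functions as priors. Grabisch and Lorenzini treated a common probability prior and left the general case open. A nonempty ex-ante core is the product of the core of a classical game, called the pooled game, with a polyhedron described by one preorder per agent. We compute its dimension, its lineality space and its recession cone. We then classify nonempty ex-ante cores up to affine isomorphism, the number of states being unrestricted. With two agents they are exactly the polyhedra given by difference constraints. With any fixed number $n\ge3$ of agents they are exactly the polyhedra with a rational constraint matrix. Every bounded polyhedron of the latter kind occurs as a face already for three agents with a common belief function. Finally, the ex-ante core coincides with the ex-ante bargaining set, in its unstrengthened form, if and only if some probability measure is compatible with all the priors and the pooled game is convex.
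\end{abstract}

\section{Introduction}

A game with transferable utility describes what each group of agents can earn by a single number. If earnings depend on a state of the world that is still unknown when the agents negotiate, the object of the negotiation is a contract, which fixes a division in every state. A stable contract must then settle two matters: how much each agent is worth, and who bears the uncertainty.

Models of this kind go back to Charnes and Granot \cite{CG}; see \cite{GLs} for a survey. In the Bayesian coalitional games of Ieong and Shoham \cite{IS}, the agents share a probability prior. In the Bel coalitional games of Grabisch and Lorenzini \cite{GL,GLs}, each agent has a belief function in the sense of Dempster \cite{D} and Shafer \cite{Sh}, and evaluates contracts by the Choquet integral. The first main result of \cite{GL} describes a nonempty ex-ante core when all priors are the same probability measure. With $n$ agents and $d$ states, it has a lineality space of dimension $(n-1)(d-1)$ and no further ray, and its pseudo-vertices correspond to the vertices of the core of the expected game. Under the same assumption on priors, it is shown in \cite{GL} that the ex-ante core of an ex-ante convex game equals a strengthened bargaining set. That paper asks for the structure of the core under different and ambiguous priors, and whether the strengthening of the bargaining set is the weakest possible.

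We answer both questions. Our first main result, Theorem~\ref{th:main}, describes the ex-ante core with no assumption on the priors. All three features of the Bayesian description may fail, and we find what replaces them. In particular, rays outside the lineality space appear exactly when the relative interiors of the agents' credal sets have no common point. Under a common belief function, the pseudo-vertices remain in bijection with the vertices of the core of the expected game exactly when the worth of the grand coalition is constant on every focal element (Corollary~\ref{cor:common}).

Our second main result, Theorem~\ref{th:univ}, says which polyhedra are ex-ante cores. For two agents these are the polyhedra given by difference constraints. For three agents, where a Bayesian core has at most six pseudo-vertices, every nonempty polyhedron with a rational constraint matrix occurs, and focal elements of size at most two suffice. So the core has no further general property that is invariant under affine isomorphisms.

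Lastly, the bargaining set needs no strengthening. Theorem~\ref{th:convex} gives a necessary and sufficient condition for its coincidence with the core, again for arbitrary priors.

Several tools come from earlier work. The passage to a classical game through certainty equivalents appears in Suijs and Borm \cite{SB}. The convolution formula of Lemma~\ref{lem:pool} and the description of Pareto optima by a common supporting prior are standard in risk sharing \cite{BE,BCGT,JST}. Blier-Wong and Lauzier \cite{BL} use the resulting classical game, and the separation of sure transfers from the allocation of risk, to study risk-sharing pools. Overlap of the interiors of sets of priors is known as a no-arbitrage condition \cite{DL}. What we add to these is the polyhedral analysis and the classification. The latter is modelled on the universality theorem of De Loera and Onn \cite{DO} for transportation polytopes. For zero-monotonic classical games, convexity was characterized by Izquierdo and Rafels \cite{IR} through the coincidence of the core with Shimomura's version \cite{Shi} of the Mas-Colell bargaining set \cite{MC}. Theorem~\ref{th:convex} is the ex-ante counterpart of their theorem. Our games need not be zero-monotonic, and our contracts need not be individually rational, so we give a direct proof.

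Section~\ref{sec:prel} collects background, and Section~\ref{sec:bel} presents the model and the pooled game. The geometry of the core occupies Section~\ref{sec:struc}. Section~\ref{sec:barg} deals with the bargaining set, the kernel and the prenucleolus, and Section~\ref{sec:conv} with convexity.

\section{Preliminaries}\label{sec:prel}

\subsection{Polyhedra}

We write $\ri$ for the relative interior. A linear map sends the relative interior of a convex set onto the relative interior of its image \cite[Theorem 6.6]{R}. The \emph{pseudo-vertices} of a polyhedron are the points of its minimal faces. We count them modulo the lineality space. If $G$ is a nonempty face of a polytope in $\RR^d$, the linear forms that attain their minimum at every point of $G$ form the \emph{normal cone} at $G$. It has dimension $d-\dim G$, and its relative interior consists of the forms whose set of minimizers is exactly $G$. Two polyhedra are \emph{isomorphic} if there is an affine bijection between them.

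\subsection{Dempster-Shafer theory}

Let $\Omega$ be a set of $d$ states. A \emph{belief function} has the form $\nu(A)=\sum_{F\subseteq A}m(F)$, where the \emph{mass function} $m$ is a probability distribution on the nonempty subsets of $\Omega$. The sets of positive mass are the \emph{focal elements}. As in \cite{GL}, they are always assumed to cover $\Omega$. Sums over $F$ range over focal elements.

The \emph{credal set} $P(\nu)$ consists of the probability measures $p$ with $p(A)\ge\nu(A)$ for all $A$. Let $\Delta(F)$ be the simplex of probability measures carried by $F$, and let $\CC_\nu$ be the Choquet integral. It is well known (see \cite{G}) that
\begin{equation}\label{eq:choquet}
P(\nu)=\sum_F m(F)\Delta(F),\qquad
\CC_\nu(Y)=\sum_F m(F)\min_FY=\min_{p\in P(\nu)}\EE_p(Y).
\end{equation}
Thus $\CC_\nu$ is monotone, and $\CC_\nu(Y+t)=\CC_\nu(Y)+t$ for $t\in\RR$. Every point of $\ri P(\nu)=\sum_Fm(F)\ri\Delta(F)$ has full support.

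Let $L(\nu)$ be the space of the $Y\in\RR^\Omega$ that are constant on each focal element. Its dimension $k(\nu)$ is the number of connected components of the hypergraph of focal elements. By (\ref{eq:choquet}), $Y\in L(\nu)$ if and only if $p\mapsto\EE_p(Y)$ is constant on $P(\nu)$.

The next lemma is an instance of the correspondence between preorders and normal cones of generalized permutohedra \cite{PRW}.

\begin{lemma}\label{lem:order}
Let $\pi=\sum_Fm(F)\lambda_F$ with $\lambda_F\in\Delta(F)$. Let $\preceq$ be the preorder on $\Omega$ generated by the pairs $(\omega,\omega')$ such that $\lambda_F(\omega)>0$ and $\omega'\in F$ for some focal element $F$. Let $K$ be the cone of $\preceq$-nondecreasing functions. Then $\CC_\nu(Y)=\EE_\pi(Y)$ if and only if $Y\in K$. Moreover $K\cap(-K)=L(\nu)$, and $\dim K$ is the number of equivalence classes of $\preceq$.
\end{lemma}

\begin{proof}
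We have
\[
\EE_\pi(Y)-\CC_\nu(Y)=\sum_Fm(F)\sum_{\omega\in F}\lambda_F(\omega)\Big(Y(\omega)-\min_FY\Big).
\]
All terms are nonnegative, which gives the first claim. The generating pairs lie within focal elements and connect each of them, which gives the second. Members of $K$ are constant on classes. Among such functions, those strictly increasing on the poset of classes form a nonempty open set, which gives the third.
\end{proof}

Since $K$ determines $\preceq$, the preorder depends only on $\nu$ and $\pi$.

\subsection{Coalitional games}

Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\RR^N$. A (classical) game is a map $w:2^N\to\RR$ with $w(\emptyset)=0$. Its \emph{core} is the polytope
\[
C(w)=\{x\in\RR^N: x(N)=w(N),\ x(S)\ge w(S)\text{ for all }S\subseteq N\}.
\]
The game is \emph{convex} if $w(A)+w(B)\le w(A\cup B)+w(A\cap B)$ for all $A,B$. It is enough to check this when $|A\setminus B|=|B\setminus A|=1$. The Shapley value, which is the average of the marginal vectors, belongs to the core of a convex game \cite{S71}. The prenucleolus of any game is a single point and lies in the prekernel \cite[Chapter 5]{PS}.

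\section{Bel coalitional games and the pooled game}\label{sec:bel}

We use the model of \cite{GL}.

\begin{definition}
A \emph{Bel coalitional game} consists of $N$, $\Omega$, a belief function $\nu_j$ for each agent $j$, and a game $v_\omega$ for each state $\omega$. An \emph{$S$-contract} is a family $c=(c_j)_{j\in S}$ of elements of $\RR^\Omega$. It is \emph{feasible} if $\sum_{j\in S}c_j(\omega)\le v_\omega(S)$ for all $\omega$, and \emph{efficient} if equality holds for all $\omega$. A \emph{grand contract} is an $N$-contract.
\end{definition}

We abbreviate $u_j=\CC_{\nu_j}$, $P_j=P(\nu_j)$, $L_j=L(\nu_j)$ and $k_j=k(\nu_j)$. The \emph{utility vector} of a contract is $u(c)=(u_j(c_j))_j$. We write $v(S)$ for the function $\omega\mapsto v_\omega(S)$, and put $X=v(N)$.

\begin{definition}
A nonempty coalition $S$ \emph{blocks} a grand contract $c$ by a feasible $S$-contract $c'$ if $u_j(c'_j)>u_j(c_j)$ for all $j\in S$. The \emph{ex-ante core} is the set of feasible grand contracts that no coalition blocks. A feasible grand contract is \emph{Pareto optimal} if $N$ does not block it.
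\end{definition}

\begin{definition}
For $S\ne\emptyset$ let $P_S=\bigcap_{j\in S}P_j$. The priors are \emph{compatible} if $P_N\neq\emptyset$. The \emph{pooled game} is given by $W(\emptyset)=0$ and
\[
W(S)=\min_{p\in P_S}\EE_p(v(S)),
\]
with $W(S)=+\infty$ if $P_S=\emptyset$.
\end{definition}

For compatible priors, $W$ is a classical game. For a common prior $\nu$, it is the expected game $V(S)=\CC_\nu(v(S))$ of \cite{GL}.

\begin{lemma}\label{lem:pool}
Let $S\neq\emptyset$ and $Y\in\RR^\Omega$. If $P_S\ne\emptyset$, then
\[
\max\Big\{\sum_{j\in S}u_j(Y_j):\ \sum_{j\in S}Y_j=Y\Big\}=\min_{p\in P_S}\EE_p(Y).
\]
Otherwise the sums on the left are unbounded above. Consequently, the utility vectors of the feasible $S$-contracts are exactly the $y\in\RR^S$ with $y(S)\le W(S)$. Those with $y(S)=W(S)$ are attained by efficient contracts.
\end{lemma}

\begin{proof}
Consider the linear program that minimizes $\langle p,Y\rangle$ over $p\in\RR^\Omega$ and $p_j\in P_j$, subject to $p_j=p$ for $j\in S$. With multipliers $Y_j$ for these equations, the Lagrangian is
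\[
\Big\langle p,Y-\sum_jY_j\Big\rangle+\sum_j\langle p_j,Y_j\rangle .
\]
By (\ref{eq:choquet}), its infimum is $\sum_ju_j(Y_j)$ if $\sum_jY_j=Y$, and $-\infty$ otherwise. The dual is feasible, so linear programming duality gives the first two claims. For the others, take $Y=v(S)$, use the monotonicity of $u_j$, and add constants to the $Y_j$.
\end{proof}

This yields the membership criterion asked for in \cite{GL}.

\begin{proposition}\label{prop:core}
If the priors are not compatible, the ex-ante core is empty. If they are compatible, a feasible grand contract $c$ is Pareto optimal if and only if $\sum_ju_j(c_j)=W(N)$, and it is in the ex-ante core if and only if $u(c)\in C(W)$. In that case every point of $C(W)$ is the utility vector of an efficient contract in the ex-ante core.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pool}, $S$ blocks $c$ if and only if $\sum_{j\in S}u_j(c_j)<W(S)$, and feasibility gives $\sum_{j\in N}u_j(c_j)\le W(N)$. The last claim is the last claim of the lemma.
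\end{proof}

\section{Structure of the ex-ante core}\label{sec:struc}

\subsection{Arbitrary priors}

Assume that the priors are compatible. Let $G$ be the face of $P_N$ on which $\EE_p(X)$ is minimal, and fix $\pi\in\ri G$. Then $\EE_\pi(X)=W(N)$. Put
\[
Z=\{\omega\in\Omega:\pi(\omega)=0\}.
\]
Let $\preceq_j$ and $K_j$ be the preorder and the cone that Lemma~\ref{lem:order} attaches to $\nu_j$ and $\pi$, and let $r_j$ be the number of classes of $\preceq_j$. Let $Q$ be the polyhedron of all $q\in(\RR^\Omega)^N$ such that
\begin{align}
&q_j\in K_j,\quad \EE_\pi(q_j)=0&&(j\in N),\label{eq:Q1}\\
&\sum_{j\in N}q_j(\omega)\le X(\omega)-W(N)&&(\omega\in\Omega),\text{ with equality if }\omega\notin Z.\label{eq:Q2}
\end{align}
We identify $y\in\RR^N$ with the contract that pays $y$ in every state.

\begin{proposition}\label{prop:pareto}
The set $\Pi$ of Pareto optimal contracts is the nonempty polyhedron given by
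\begin{equation}\label{eq:Pi}
c_j\in K_j\quad(j\in N),\qquad \sum_{j\in N}c_j\le X\text{ with equality outside }Z.
\end{equation}
The map $(y,q)\mapsto y+q$ is an isomorphism from $\{y\in\RR^N:y(N)=W(N)\}\times Q$ onto $\Pi$, and $u(y+q)=y$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:pool} shows that $\Pi\neq\emptyset$. For a feasible $c$,
\[
W(N)-\sum_ju_j(c_j)=\EE_\pi\Big(X-\sum_jc_j\Big)+\sum_j\big(\EE_\pi(c_j)-u_j(c_j)\big).
\]
The terms on the right are nonnegative. By Lemma~\ref{lem:order}, they all vanish exactly when (\ref{eq:Pi}) holds. On $\Pi$ we thus have $u_j(c_j)=\EE_\pi(c_j)$. As $K_j$ is invariant under adding constants, $c\mapsto(u(c),c-u(c))$ is an affine inverse of $(y,q)\mapsto y+q$.
\end{proof}

So $Q$ represents $\Pi$ modulo sure transfers of sum zero. Other normalizations are possible: for any state $o$ and any reals $\gamma_2,\dots,\gamma_n$,
\begin{equation}\label{eq:section}
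Q\ \text{ is isomorphic to }\ \{c\in\Pi: c_j(o)=\gamma_j\text{ for }j=2,\dots,n\}.
\end{equation}

\begin{theorem}\label{th:main}
The ex-ante core of a Bel coalitional game is nonempty if and only if the priors are compatible and $C(W)\neq\emptyset$. In that case the following holds.
\begin{enumerate}
\item The map $(y,q)\mapsto y+q$ is an isomorphism from $C(W)\times Q$ onto the ex-ante core. The pseudo-vertices of the ex-ante core are the sums of a vertex of $C(W)$ and a pseudo-vertex of $Q$.
\item The ex-ante core has dimension
\[
\dim C(W)+\sum_{j\in N}(r_j-1)-(d-1)+\dim G+|Z|.
\]
\item Its lineality space is $\Lambda=\{h:\ h_j\in L_j,\ \EE_\pi(h_j)=0\ (j\in N),\ \sum_jh_j=0\}$, and
\[
\dim\Lambda=\sum_{j\in N}(k_j-1)-(d-1)+\dim\bigcap_{j\in N}L_j^\perp .
\]
\item Its recession cone is given by (\ref{eq:Q1}) and (\ref{eq:Q2}) with $X-W(N)$ replaced by $0$. This cone equals $\Lambda$ if and only if $\bigcap_{j\in N}\ri P_j\neq\emptyset$.
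\end{enumerate}
In particular, a nonempty ex-ante core is compact if and only if $\bigcap_j\ri P_j\ne\emptyset$ and the number in item 3 is zero.
\end{theorem}

\begin{proof}
1. The criterion for nonemptiness and the isomorphism follow from Propositions~\ref{prop:core} and~\ref{prop:pareto}. The minimal faces of a product are the products of minimal faces.

2. Let $K$ be the normal cone of $P_N$ at $G$. Since $\pi\in\ri G$, it consists of the $Y$ for which $\pi$ minimizes $\EE_p(Y)$ over $P_N$. We have $X\in\ri K$ and $\dim K=d-\dim G$. Let $K_0$ be the cone of nonnegative functions that vanish outside $Z$. We claim that
\[
K=K_0+K_1+\dots+K_n .
\]
If $Y\in K_j$ for some $j\ge0$, then $\EE_p(Y)\ge\EE_\pi(Y)$ for all $p\in P_N$. Hence the sum is contained in $K$. Conversely, let $Y\in K$. Lemma~\ref{lem:pool} gives $Y=\sum_{j\in N}Y_j$ with $\sum_ju_j(Y_j)=\sum_j\EE_\pi(Y_j)$. As $u_j\le\EE_\pi$, Lemma~\ref{lem:order} gives $Y_j\in K_j$. This proves the claim.

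Let $\sigma$ be the summation map on $K_0\times\dots\times K_n$. By (\ref{eq:Pi}), adding the coordinate $c_0=X-\sum_{j\in N}c_j$ identifies $\Pi$ with $\sigma^{-1}(X)$. Since $X\in\ri K$, this fibre meets the relative interior of the product. Its dimension is therefore that of the kernel of $\sigma$ on the linear span of the product:
\[
\dim\Pi=|Z|+\sum_{j\in N}r_j-(d-\dim G).
\]
Finally $\dim Q=\dim\Pi-(n-1)$.

3. As $C(W)$ is bounded, the ex-ante core has the same recession cone and lineality space as $Q$. The recession cone is given by the homogeneous system stated in item 4. A vector $h$ and its opposite both satisfy this system exactly when $h\in\Lambda$, because $K_j\cap(-K_j)=L_j$.

Each $L_j$ contains the constants, so $L_j^0=\{Y\in L_j:\EE_\pi(Y)=0\}$ has dimension $k_j-1$. The space $\Lambda$ is the kernel of summation on $\prod_jL_j^0$. The image of this map has dimension
\[
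\dim\sum_jL_j-1=d-1-\dim\bigcap_jL_j^\perp ,
\]
and the formula follows.

4. Suppose that $p\in\bigcap_j\ri P_j$, and let $h$ be in the recession cone. Then $u_j(h_j)=\EE_\pi(h_j)=0$, so $\EE_p(h_j)\ge0$ for all $j$. Since $\sum_jh_j\le0$, all these expectations vanish, and the full support of $p$ gives $\sum_jh_j=0$. The linear form $h_j$ attains its minimum over $P_j$ at the relative interior point $p$, so it is constant on $P_j$. Thus $h_j\in L_j$ and $h\in\Lambda$.

Now suppose that $\bigcap_j\ri P_j=\emptyset$. The diagonal subspace of $(\RR^\Omega)^N$ then misses the relatively open convex set $\prod_j\ri P_j$. Hence some linear form vanishes on the diagonal and is positive on that set \cite[Theorem 11.2]{R}. In other words, there is $h$ with
\[
\sum_jh_j=0,\qquad \sum_j\EE_{p_j}(h_j)>0\quad\text{whenever }p_j\in\ri P_j\text{ for all }j.
\]
By continuity, $\sum_ju_j(h_j)\ge0=\sum_j\EE_\pi(h_j)$, so $h_j\in K_j$ for all $j$. Some $h_j$ is outside $L_j$, since otherwise the displayed sum would equal $\sum_j\EE_\pi(h_j)=0$. Therefore $(h_j-\EE_\pi(h_j))_{j\in N}$ lies in the recession cone and not in $\Lambda$.
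\end{proof}

\begin{example}
Let $n=d=2$, let all worths be zero, and let agent $j$ put mass $1/2$ on each of $\{\omega_j\}$ and $\Omega$. The two credal sets are segments with only an endpoint in common. The ex-ante core is the half-line of bets $c_1=(t,-t)$, $c_2=(-t,t)$ with $t\ge0$. It has a vertex and is unbounded.\hfill$\diamond$
\end{example}

\subsection{A common belief function}

Suppose that $\nu_j=\nu$ for all $j$, and put $k=k(\nu)$. The data of Theorem~\ref{th:main} can now be read from the focal elements. Let $A_F$ be the set of minimizers of $X$ on $F$. By (\ref{eq:choquet}), $G=\sum_Fm(F)\Delta(A_F)$, so we may take $\lambda_F$ uniform on $A_F$. All agents have the same preorder $\preceq$, generated by
\[
\omega\preceq\omega'\quad\text{for }\omega\in A_F,\ \omega'\in F,
\]
and $Z=\Omega\setminus\bigcup_FA_F$. Let $r$ be the number of classes of $\preceq$.

\begin{corollary}\label{cor:common}
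Suppose that the agents have a common belief function and that $C(V)\neq\emptyset$.
\begin{enumerate}
\item The ex-ante core is isomorphic to $C(V)\times\RR^{(n-1)(k-1)}\times\overline Q$, where $\overline Q=Q/\Lambda$ is a polytope of dimension $(n-1)(r-k)+|Z|$.
\item The map $u$ is a bijection from the pseudo-vertices of the ex-ante core onto the vertices of $C(V)$ if and only if $X$ is constant on every focal element.
\item If $Z=\emptyset$ and the Hasse diagram of the poset of classes is a forest, then $\overline Q$ is isomorphic to a product of $r-k$ simplices of dimension $n-1$. Each vertex of $C(V)$ then gives $n^{r-k}$ pseudo-vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Here $P_N=P_j$, so $K_j$ is the normal cone $K$ at $G$, and $\dim G=d-r$. Theorem~\ref{th:main} gives $\dim Q=(n-1)(r-1)+|Z|$ and $\dim\Lambda=(n-1)(k-1)$. It also shows that the recession cone is $\Lambda$.

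2. The map is a bijection exactly when $\overline Q$ is a point. Since $L(\nu)\subseteq K$, we have $r\ge k$. If $\overline Q$ is a point, then $r=k$, so $K=L(\nu)$ and $X\in L(\nu)$. Conversely, if $X\in L(\nu)$, then $A_F=F$ for all $F$, so $r=k$ and $Z=\emptyset$.

3. The diagram has $r$ nodes and $k$ components, hence $r-k$ edges. For an edge $\alpha\prec\beta$ we have $X(\beta)>X(\alpha)$, because $X\in\ri K$. For $q\in Q$, the increment $q(\beta)-q(\alpha)$ lies in the simplex
\[
\{z\in\RR^N_+:z(N)=X(\beta)-X(\alpha)\}.
\]
Two points of $Q$ have the same increments if and only if they differ by an element of $\Lambda$. Conversely, choose any increments in these simplices. At one node of each tree choose payoffs with sum $X-V(N)$, and propagate them along the edges. Then subtract from each agent's payoff its $\pi$-expectation. These expectations add up to zero, so the result is in $Q$.
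\end{proof}

For a probability prior, $r=k=d$ and $Z=\emptyset$, and we recover the description in \cite[Section 4]{GL}. If all pairs of states are focal, $\preceq$ ranks the states by $X$, and (\ref{eq:Pi}) becomes the familiar comonotonicity of optimal allocations (compare \cite{CDT}).

\begin{example}\label{ex:cont}
We perturb the example of \cite[Section 4]{GL}, in which $n=3$ and $d=2$. Coalitions of size $1,2,3$ are worth $2,6,10$ in $\omega_1$ and $0,4,8$ in $\omega_2$. Put mass $\varepsilon\in(0,1)$ on $\Omega$ and $(1-\varepsilon)/2$ on each singleton. The game $V$ has values $1-\varepsilon$, $5-\varepsilon$, $9-\varepsilon$. It is convex, and its core is the triangle spanned by the permutations of $(1-\varepsilon,4,4)$.

Here $k=1$, $r=2$ and $Z=\emptyset$, so the ex-ante core is a product of two triangles. Its nine vertices are obtained by choosing a vertex of $C(V)$ and an agent who receives in addition the risk $(1+\varepsilon,-1+\varepsilon)$. At $\varepsilon=0$, by contrast, the ex-ante core contains a plane and has three pseudo-vertices.\hfill$\diamond$
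\end{example}

\subsection{Classification of ex-ante cores}

A polyhedron is \emph{of rational type} if it has the form $\{x:Ax\ge b\}$ with $A$ rational and $b$ real. It is \emph{of difference type} if it is defined, in variables $x_0,\dots,x_M$, by $x_0=0$ and finitely many inequalities $x_a-x_b\le\gamma$ with $\gamma\in\RR$. The second class is much smaller, even up to isomorphism. For instance, after implicit equalities are eliminated, a polygon of difference type involves only three variables, so it has at most six sides.

\begin{theorem}\label{th:univ}
Let $R$ be a nonempty polyhedron.
\begin{enumerate}
\item $R$ is isomorphic to the ex-ante core of a game with two agents if and only if it is isomorphic to a polyhedron of difference type.
\item For each $n\ge3$, $R$ is isomorphic to the ex-ante core of a game with $n$ agents if and only if it is isomorphic to a polyhedron of rational type.
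\item If $R$ is bounded and of rational type, it is isomorphic to a face of the ex-ante core of a game with three agents who have the same belief function.
\end{enumerate}
In each case the game can be chosen so that all focal elements have at most two states.
\end{theorem}

The constructions rest on the fact that any consistent system of monotonicity constraints can be produced by priors.

\begin{lemma}\label{lem:real}
Let $X\in\RR^\Omega$, and let $E_1,\dots,E_n$ be sets of ordered pairs of distinct states. Suppose that
\[
T=\Big\{c:\ \sum_jc_j=X,\quad c_j(\omega)\le c_j(\omega')\text{ for all }j\in N,\ (\omega,\omega')\in E_j\Big\}
\]
is nonempty. Fix a state $o$ and $\gamma\in\RR^N$ with $\gamma(N)=X(o)$. Then $\{c\in T:c(o)=\gamma\}$ is isomorphic to the ex-ante core of a game whose focal elements have at most two states, and in which $\nu_j$ depends only on $\Omega$ and $E_j$.
\end{lemma}

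\begin{proof}
Let $\rho$ be the uniform probability on $\Omega$. Start from its mass function. For each $(\omega,\omega')\in E_j$, move the mass $d^{-2}$ from $\{\omega\}$ to $\{\omega,\omega'\}$. Each singleton keeps a positive mass. By (\ref{eq:choquet}), the resulting belief function $\nu_j$ satisfies
\[
u_j(Y)=\EE_\rho(Y)-d^{-2}\sum_{(\omega,\omega')\in E_j}\max\{Y(\omega)-Y(\omega'),0\}.
\]
In particular $\rho\in P_N$. Put $v(N)=X$, and $v_\omega(S)=|S|\,\EE_\rho(X)/n$ for $S\ne N$.

A feasible grand contract satisfies $\sum_ju_j(c_j)\le\EE_\rho(X)$, with equality exactly when $c\in T$. Since $T\ne\emptyset$, we get $W(N)=\EE_\rho(X)$ and $\Pi=T$. The game $W$ is then additive, so $C(W)$ is a point. We conclude by Theorem~\ref{th:main} and (\ref{eq:section}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
1. Let $n=2$. Use as variables the numbers $c_1(\omega)$ and $X(\omega)-c_2(\omega)$, for $\omega\in\Omega$. Each inequality in (\ref{eq:Pi}) bounds a difference of two of them, and each equation is a pair of such bounds. By (\ref{eq:section}), we obtain a copy of $Q$ by setting $x_0:=X(o)-c_2(o)$ to zero. The factor $C(W)$ is a segment or a point. It is represented by one more variable $y$ with $0\le y-x_0\le\ell$, for some $\ell\ge0$. So the ex-ante core is isomorphic to a polyhedron of difference type.

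Conversely, let $R$ be of difference type. Take states $0,\dots,M$ with $X=0$. For each inequality $x_a-x_b\le\gamma$, add a state $t$ with $X(t)=\gamma$, put $(a,t)$ and $(t,a)$ in $E_1$, and put $(b,t)$ in $E_2$. Given $c_2=X-c_1$, these constraints say that $c_1(t)=c_1(a)$ and $c_1(a)-c_1(b)\le\gamma$. Thus $\{c\in T:c(0)=0\}$ is isomorphic to $R$, and Lemma~\ref{lem:real} applies.

2. The systems defining $C(W)$ and the polyhedron in (\ref{eq:section}) have coefficients in $\{0,1,-1\}$. This proves necessity. For sufficiency, let $R=\{x:Ax\ge b\}$, where we may assume that $A$ is integral.

2.a. We first rewrite the system. Add a variable $x_0$ with the equation $x_0+x_0+x_0=0$. Given two variables $x_{a_1},x_{a_2}$, not necessarily distinct, and a real $\gamma$, we may define a new variable $x_{a_3}$ by
\begin{equation}\label{eq:three}
x_{a_1}+x_{a_2}+x_{a_3}=\gamma .
\end{equation}
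Repeating this operation, we can form opposites and sums and add constants. For each row $i$, create in this way a variable equal to $(Ax-b)_i$, and require it to be nonnegative. Finally, create the opposite of each variable present.

We obtain a system $\Sigma$ of equations (\ref{eq:three}) and sign constraints. Its solution set is isomorphic to $R$, since each new variable is an affine function of the original ones. For every index $a$ there is an index $\bar a$ such that $x_a+x_{\bar a}+x_0=0$ is an equation of $\Sigma$.

2.b. Let $\Omega$ consist of all orderings $(a_1,a_2,a_3)$ of the index triples of the equations of $\Sigma$, and let $X(a_1,a_2,a_3)$ be the corresponding right-hand side. This is well defined because $\Sigma$ has a solution. Put $o=(0,0,0)$ and define the sets $E_j$ as follows.
\begin{itemize}
\item For $j=1,2,3$, put in $E_j$ all ordered pairs of distinct states with the same $j$th entry.
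\item For each sign constraint $x_a\ge0$, put $(o,(a,\bar a,0))$ in $E_1$.
\item For $j>3$, put in $E_j$ all ordered pairs of distinct states.
\end{itemize}

Let $T_0=\{c\in T:c(o)=0\}$, and take $c\in T_0$. Then $c_j=0$ for $j>3$. For $j\le3$ there are numbers $\xi^j_a$ with $c_j(a_1,a_2,a_3)=\xi^j_{a_j}$ and $\xi^j_0=0$. The orderings of $(a,\bar a,0)$ give
\[
\xi^i_a+\xi^j_{\bar a}=0\qquad\text{for all distinct }i,j\in\{1,2,3\}.
\]
Given two distinct agents $i,i'\le3$, take for $j$ the third one. This shows that $\xi^i_a=\xi^{i'}_a$; call this number $x_a$. The remaining constraints of $T_0$ say exactly that $x$ solves $\Sigma$. Conversely, a solution $x$ gives the point of $T_0$ with $c_j(a_1,a_2,a_3)=x_{a_j}$ for $j\le3$. Hence $T_0$ is isomorphic to $R$, and Lemma~\ref{lem:real} applies.

3. Take $\Omega$, $X$, $E_1,E_2,E_3$ and $T_0$ from 2.b, with $n=3$. Since $R$ is bounded, there is $B>0$ such that $|c_j(\omega)|\le B$ on $T_0$ for all $j$ and $\omega$. We shall add states, extend $X$, and build a single set $E$ of pairs, to be used for all three agents in place of $E_1,E_2,E_3$.

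Add first a state $\bot$ with $X(\bot)=-3B$. Let $T'$ be the polyhedron of Lemma~\ref{lem:real} for the final data, normalized by $c(\bot)=(-B,-B,-B)$. Some pairs of $E$ will be \emph{marked} for some agents. Let $\Phi$ be the face of $T'$ on which all marked inequalities are equalities.

To \emph{pin} $c_i(\omega)$ at $\gamma\in\{0,B\}$, we add a state $s$ with $X(s)=\gamma-2B$ and two pairs: $(\bot,s)$, marked for the two agents other than $i$, and $(s,\omega)$, marked for $i$. The resulting constraints on $\Phi$ are equivalent to
\begin{equation}\label{eq:pin}
c_i(s)=c_i(\omega)=\gamma,\qquad c_l(s)=-B\le c_l(\omega)\quad(l\ne i).
\end{equation}
Pin $c_1(o)$, $c_2(o)$ and $c_3(o)$ at $0$. Then, for each $j$ and each $(\omega,\omega')\in E_j$, add a state $t$ with $X(t)=3B$, the unmarked pair $(\omega,t)$, and the pair $(\omega',t)$ marked for $j$. Choose an agent $i\ne j$ and pin $c_i(t)$ at $B$. If $l$ is the third agent, every $c\in\Phi$ satisfies
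\begin{equation}\label{eq:t}
c_j(t)=c_j(\omega'),\qquad c_i(t)=B,\qquad c_l(t)=2B-c_j(\omega').
\end{equation}

Let $c\in\Phi$. Then $c(o)=0$, and $c_j(\omega)\le c_j(t)=c_j(\omega')$ for $(\omega,\omega')\in E_j$. So the restriction of $c$ to $\Omega$ is in $T_0$. By (\ref{eq:pin}) and (\ref{eq:t}), this restriction determines $c$.

Conversely, extend a point of $T_0$ by these formulas. Then $c_l(t)\ge B=c_i(t)$ and $c_j(t)=c_j(\omega')\ge c_j(\omega)$. Hence $c(t)$ dominates $c(\omega)$ and $c(\omega')$ coordinatewise. All payoffs are at least $-B$, so the inequalities in (\ref{eq:pin}) hold as well, and the extension is in $\Phi$.

Thus $\Phi$ is isomorphic to $T_0$, and so to $R$. In particular $T'\ne\emptyset$. By Lemma~\ref{lem:real}, $T'$ is isomorphic to the ex-ante core of a game with three identical priors.
\end{proof}

\section{The ex-ante bargaining set, kernel and prenucleolus}\label{sec:barg}

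\subsection{The ex-ante bargaining set}

The following notions are those of \cite[Section 5]{GL}.

\begin{definition}
Suppose that $S$ blocks $c$ by $c'$. A coalition $S'$ \emph{counterblocks} if it has a feasible contract $c''$ with $u_j(c''_j)\ge u_j(c'_j)$ for $j\in S'\cap S$ and $u_j(c''_j)\ge u_j(c_j)$ for $j\in S'\setminus S$, at least one inequality being strict. The blocking is \emph{legitimate} if no coalition counterblocks. The \emph{ex-ante bargaining set} is the set of feasible grand contracts that admit no legitimate blocking.
\end{definition}

It contains the ex-ante core. If the priors are not compatible, $N$ counterblocks every blocking by Lemma~\ref{lem:pool}, so the bargaining set consists of all feasible grand contracts.

For the rest of this section the priors are compatible. For $x\in\RR^N$ put $e(S,x)=W(S)-x(S)$. Let $\cM(x)$ be the family of the subsets of $N$ that maximize $e(\cdot,x)$, the empty set being allowed. The next criterion is the analogue, for strict objections, of the one used by Holzman \cite{H}.

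\begin{lemma}\label{lem:legit}
Let $c$ be a feasible grand contract and $x=u(c)$. A nonempty coalition $S$ can block $c$ legitimately if and only if there is $z\in\RR^N$, positive on $S$ and zero elsewhere, such that
\[
z(S)=e(S,x),\qquad z(S')\ge e(S',x)\quad\text{for all }S'\subseteq N.
\]
In that case $e(S,x)>0$, and $S$ is the least element of $\cM(x)$ for inclusion.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pool}, the vectors of utility gains of the blockings by $S$ are the $z$ that are positive on $S$, zero elsewhere, and satisfy $z(S)\le e(S,x)$. By the same lemma, $S'$ counterblocks if and only if $W(S')>x(S')+z(S')$. This proves the equivalence.

For such a $z$ and any $S'$, we have $e(S',x)\le z(S')\le z(S)=e(S,x)$. Equality in the second inequality requires $S\subseteq S'$.
\end{proof}

\subsection{The ex-ante kernel and prenucleolus}

Define the excess of $S$ at a contract $c$ as $e(S,u(c))$. For a common prior this is the excess of \cite{GL}, and we keep the other definitions given there. The \emph{ex-ante prenucleolus} consists of the efficient grand contracts that lexicographically minimize, among efficient contracts, the vector of excesses arranged in decreasing order. The \emph{ex-ante kernel} consists of the feasible grand contracts with $s_{ij}=s_{ji}$ for all $i\ne j$. Here $s_{ij}$ is the largest excess of a coalition that contains $i$ and not $j$.

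\begin{theorem}\label{th:incl}
Suppose that the priors are compatible. The ex-ante prenucleolus is the nonempty set of efficient contracts whose utility vector is the prenucleolus of $W$. These contracts are Pareto optimal and lie in the ex-ante kernel. Every Pareto optimal contract of the ex-ante kernel lies in the ex-ante bargaining set.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pool}, the utility vector $x$ of an efficient contract has $x(N)\le W(N)$, and every $x$ with $x(N)=W(N)$ is attained. If $x(N)<W(N)$, sharing the difference equally lowers the excess of every nonempty coalition. So the lexicographic minimum is attained exactly at the prenucleolus of $W$. This point lies in the prekernel of $W$, which gives the first two claims.

Let $c$ be Pareto optimal and legitimately blocked by $S$. The excess of $N$ is zero, so $S\ne N$ by Lemma~\ref{lem:legit}. Take $i\in S$ and $j\notin S$. Then $s_{ij}$ is the maximal excess. Every coalition of maximal excess contains $i$, so $s_{ji}<s_{ij}$, and $c$ is not in the kernel.
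\end{proof}

The last inclusion is stated in \cite[Section 5]{GL}, for a common prior, without Pareto optimality. This condition cannot be dropped, even for efficient contracts.

\begin{example}
Let $n=d=2$, let all worths be zero, and let $\Omega$ be the only focal element of both agents. The efficient contract $c_1=(1,-1)$, $c_2=(-1,1)$ has utility vector $(-1,-1)$. It is in the kernel, since $s_{12}=s_{21}=1$. But $N$ blocks it legitimately, by Lemma~\ref{lem:legit} with $z=(1,1)$.\hfill$\diamond$
\end{example}

\section{Games with a convex pooled game}\label{sec:conv}

In \cite{GL}, a game with common prior $\nu$ is called \emph{ex-ante convex} if, for all coalitions $A$ and $B$,
\[
\CC_{\overline\nu}(v(A))+\CC_{\overline\nu}(v(B))\le\CC_\nu(v(A\cup B))+\CC_\nu(v(A\cap B)),
\]
where $\CC_{\overline\nu}(Y)=\sum_Fm(F)\max_FY$. Since $\CC_\nu\le\CC_{\overline\nu}$, this implies that $W=V$ is convex. The converse fails. Indeed, taking $A=B$ shows that ex-ante convexity forces every $v(A)$ to be constant on focal elements, which is not the case in Example~\ref{ex:cont}.

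\begin{theorem}\label{th:convex}
For any Bel coalitional game, the ex-ante bargaining set equals the ex-ante core if and only if the priors are compatible and $W$ is convex. If the priors are compatible and $W$ is not convex, the ex-ante bargaining set contains an efficient and Pareto optimal contract outside the ex-ante core.
\end{theorem}

For sufficiency we use the monotonic cover of the excess game, as in \cite{MPS} and \cite{GL}. We apply it to the least coalition of maximal excess, where \cite{GL} takes a maximal one.

\begin{proof}
If the priors are not compatible, the core is empty and the bargaining set is not. Assume from now on that they are compatible.

1. Let $W$ be convex, let $c$ be a feasible grand contract outside the ex-ante core, and write $e(S)=e(S,u(c))$. The game $e$ is convex and has a positive maximum. By convexity its maximizers are closed under intersection, so there is a least one, $S\neq\emptyset$.

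For $A\subseteq S$ put $\hat e(A)=\max_{A'\subseteq A}e(A')$. This game is monotone. It is also convex: if $A'$ and $B'$ attain $\hat e(A)$ and $\hat e(B)$, then
\[
\hat e(A)+\hat e(B)\le e(A'\cup B')+e(A'\cap B')\le\hat e(A\cup B)+\hat e(A\cap B).
\]
Let $z$ be its Shapley value, extended by zero outside $S$. All marginal contributions in $\hat e$ are nonnegative, and $\hat e(S)>\hat e(S\setminus\{i\})$ for $i\in S$ by the choice of $S$. Hence $z$ is positive on $S$. As $z$ is in the core of $\hat e$, we have $z(S)=e(S)$ and, for every $S'\subseteq N$,
\[
e(S')\le e(S'\cap S)+e(S'\cup S)-e(S)\le e(S'\cap S)\le z(S').
\]
By Lemma~\ref{lem:legit}, $c$ is not in the bargaining set.

2. Now suppose that every efficient and Pareto optimal contract of the bargaining set is in the core. We show that $W$ is convex, which will complete the proof. Let $H=\{x\in\RR^N:x(N)=W(N)\}$. We claim that
\begin{equation}\label{eq:least}
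\cM(x)\text{ has a least element for every }x\in H.
\end{equation}
If $x\in C(W)$, the empty set is that element. Otherwise $x$ is the utility vector of an efficient and Pareto optimal contract outside the core. This contract is legitimately blocked, and Lemma~\ref{lem:legit} applies.

2.a. \emph{If $x\in H\setminus C(W)$, then $\cM(x)$ has a greatest element.}
The maximal excess is positive, so the least element of $\cM(x)$ contains some agent $i$. Let $A$ be maximal in $\cM(x)$ for inclusion, and suppose that some member of $\cM(x)$ is not contained in $A$. Put
\[
\lambda=\min\Big\{\frac{|A\setminus B|}{|B\setminus A|}:B\in\cM(x),\ B\not\subseteq A\Big\}>0,
\qquad h=\one_A+\lambda\one_{N\setminus A}.
\]
Then $h(B)\le h(A)$ for all $B\in\cM(x)$, with equality for some $B\ne A$. Since $h$ is positive, the maximizers of $h$ in $\cM(x)$ form an antichain with at least two members.

Consider $x'=x-t\,(h-h(N)\one_{\{i\}})\in H$. Every $B\in\cM(x)$ contains $i$, so
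\[
e(B,x')=e(B,x)+t\,(h(B)-h(N)).
\]
For small $t>0$, the family $\cM(x')$ is therefore this antichain. This contradicts (\ref{eq:least}).

2.b. \emph{For every $U\subseteq N$ there is $x\in C(W)$ with $x(U)=W(U)$.}
Any core point serves for $\emptyset$ and $N$, and $n\ge2$, so it suffices to treat $U\ne\emptyset,N$. The polyhedron $H_U=\{x\in H:U\in\cM(x)\}$ is nonempty. Indeed, for any $x^0\in H$ it contains
\[
x^0-t\Big(\frac{\one_U}{|U|}-\frac{\one_{N\setminus U}}{|N\setminus U|}\Big)
\]
when $t$ is large. The affine function $e(U,\cdot)$ is nonnegative on $H_U$, so it attains its minimum there at some $x$.

Suppose that $e(U,x)>0$. Then neither $\emptyset$ nor $N$ is in $\cM(x)$. By (\ref{eq:least}) and 2.a, some agent $i$ is in all members of $\cM(x)$, and some agent $j$ is in none. Transfer an amount $t>0$ from $j$ to $i$. The excess of every member of $\cM(x)$ falls by $t$, and for small $t$ these coalitions remain maximizers. The new point is in $H_U$, which contradicts the choice of $x$. So the maximal excess $e(U,x)$ is zero, as required.

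2.c. Let $A=I\cup\{i\}$ and $B=I\cup\{j\}$, with distinct $i,j\notin I$. Put $J=N\setminus(A\cup B)$ and
\[
\delta=W(A)+W(B)-W(I)-W(A\cup B).
\]
We must show that $\delta\le0$. If $I$ or $J$ is empty, 2.b gives $x\in C(W)$ with both $x(I)=W(I)$ and $x(A\cup B)=W(A\cup B)$, since one of these equalities is automatic. Then $\delta\le x(A)+x(B)-x(I)-x(A\cup B)=0$.

Let $I$ and $J$ be nonempty, and suppose that $\delta>0$. Choose $x^0\in H$ with
\[
x^0_i=W(A)-W(I)-\delta/2,\qquad x^0_j=W(B)-W(I)-\delta/2,
\]
and put $x=x^0-t\,(\one_I/|I|-\one_J/|J|)\in H$. For large $t$, every member of $\cM(x)$ contains $I$ and misses $J$. Moreover
\[
e(A,x)=e(B,x)=e(I,x)+\delta/2,\qquad e(A\cup B,x)=e(I,x).
\]
Hence $\cM(x)=\{A,B\}$, which contradicts (\ref{eq:least}).
\end{proof}

The strong bargaining set of \cite{GL} admits only counterblocking coalitions that are not contained in the blocking one. It lies between the core and the bargaining set. Theorem~\ref{th:convex} therefore contains the coincidence theorem of \cite[Section 6]{GL}. Under ambiguity, convexity of every $v_\omega$ is not enough for the coincidence.

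\begin{example}
Let $n=3$, $d=2$, and let $\Omega$ be the only focal element of each agent. Let both games $v_\omega$ be additive, with $v(\{1\})=(1,0)$ and $v(\{2\})=v(\{3\})=(0,1)$. Then $W$ equals $1$ on $\{1,2\}$, $\{1,3\}$ and $N$, and $0$ elsewhere. At $x=(1/3,1/3,1/3)$ we have $\cM(x)=\{\{1,2\},\{1,3\}\}$. By Lemma~\ref{lem:legit}, the contract that divides $X$ equally is in the ex-ante bargaining set, although it is not in the ex-ante core.\hfill$\diamond$
\end{example}

\section{Conclusion}

For arbitrary priors, a nonempty ex-ante core splits into a factor $C(W)$, which governs the agents' utilities, and a factor $Q$, which governs the allocation of uncertainty. Under a common probability prior the second factor is an affine space. Under a common belief function it is the product of an affine space and a polytope. With three or more agents and different priors it can be any nonempty polyhedron of rational type. Whether the core equals the bargaining set depends on the pooled game alone.

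Two questions remain open. For a common belief function we have realized all polytopes of rational type as faces, but we have not classified the polytopes $\overline Q$ themselves. Also, the necessity part of Theorem~\ref{th:convex} concerns the ordinary bargaining set, and we do not know exactly for which games the strong bargaining set equals the core.

\end{document}
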